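# How Many Tasks Make a Blend? Composing Value Functions under Stochastic Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

In entropy-regularised reinforcement learning (RL), optimal value functions compose exactly when transitions are deterministic. We give a composition rule for arbitrary stochastic dynamics that reduces to the known rule in the deterministic case. We also determine how many solved tasks any such rule requires. For $n$ base tasks whose terminal rewards differ by at most $R$, at temperature $\tau\le R$, solving every blend to accuracy $\varepsilon\le R$ takes a library of $\Theta_n\big([(R/\tau)\log(1+\tau/\varepsilon)]^{n-1}\big)$ tasks. The upper bound does not depend on the horizon, the state space or the dynamics.

## 1. Introduction

An agent that has solved several tasks would like to solve their combinations without further learning. Todorov (2009) showed how to do this in linearly-solvable Markov decision processes (MDPs). Van Niekerk et al. (2018, Theorem 2) carried the result over to entropy-regularised RL: if a terminal reward is a weighted log-sum-exp of base rewards, then its optimal $Q$-function is the same log-sum-exp of the base $Q$-functions. Their theorem needs deterministic transitions, as does the Boolean task algebra of Nangue Tasse et al. (2020).

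Three kinds of guarantee are known for stochastic transitions. A fixed composition formula can be given an error bound, but the error cannot be made small at will (Haarnoja et al., 2018; Nangue Tasse et al., 2022; Adamczyk et al., 2023b). The error can be removed by a correction term, but this term solves a new Bellman equation for each target task (Hunt et al., 2019; Adamczyk et al., 2023a). Finally, generalised policy improvement has a loss bound proportional to the distance to the nearest solved task (Barreto et al., 2017), which gives libraries of size polynomial in $1/\varepsilon$. On the negative side, Terrés-Caballero and van Hoof (2026) ask how many value functions stochastic composition needs, and show that without regularisation every goal set can have a different optimal action.

We answer this question for entropy-regularised RL, up to constants that depend only on $n$. Our rule needs no model and no further learning, and its library grows polylogarithmically in $1/\varepsilon$ (Theorem 2). No method based on a library of $Q$-functions does better, even if it chooses the library adaptively (Theorem 3 and Corollary 2). For two base tasks we find the exact optimal rate of convergence (Theorem 4). The results extend to linear combinations of rewards that differ at every state (Theorem 5).

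The main step is to continue optimal values holomorphically to a strip whose width is the same for every MDP. Schlaginhaufen and Kamgarpour (2026) compute the first three derivatives of soft values in the reward, and Letcher et al. (2026) use analyticity in the temperature. We need uniform bounds on derivatives of all orders.

Several of our tools come from elsewhere. Keeping complex sums in a sector is familiar from partition functions (Barvinok, 2016) and complete Bernstein functions (Schilling et al., 2012). Holomorphic continuation followed by interpolation is standard for parametric problems (Babuška et al., 2007; Gaß et al., 2018), and Hunt et al. (2019) heuristically fit a parabola to their correction term. Our lower bound uses indistinguishable instances, as in Traub et al. (1988).

## 2. Background

An MDP has a standard Borel state space $\mathcal S$, a finite action space $\mathcal A$, a Markov kernel $(s,a)\mapsto\rho_{(s,a)}$ and a bounded measurable reward $r$. An episode ends once the agent has acted in a Borel set $\mathcal G$ of goal states. The restriction of $r$ to $\mathcal G\times\mathcal A$ is the *terminal reward*.

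### 2.1 Entropy-Regularised RL

Fix a temperature $\tau>0$ and a reference policy $\bar\pi$ with full support. The value $V_\pi(s)$ is the upper limit, as the horizon grows, of the expected sum of $r(s_t,a_t)-\tau\mathrm{KL}[\pi_{s_t}\|\bar\pi_{s_t}]$ over the episode. We write $V^*_r$ and $Q^*_r$ for the optimal value functions, and define

$$[\mathcal VQ](s)=\tau\log\sum_a\bar\pi_s(a)e^{Q(s,a)/\tau},\qquad [\mathcal L_rQ](s,a)=r(s,a)+\mathbf 1_{s\notin\mathcal G}\int\mathcal VQ\,d\rho_{(s,a)}.$$

**Definition 1.** A reward $r$ is *regular* if $Q_r^*$ is a bounded measurable fixed point of $\mathcal L_r$, $V^*_r=\mathcal VQ^*_r$, and $\mathcal L_r^kQ\to Q^*_r$ pointwise for every bounded measurable $Q$.

Regularity says that soft value iteration converges. The composition theorem of van Niekerk et al. (2018) also rests on this property, and we take it as a hypothesis. It holds by backward induction when episodes have bounded length. It holds by contraction under discounting, which we model as a jump with probability $1-\gamma$ to an extra goal with zero reward.

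**Definition 2.** A *domain* consists of $(\mathcal S,\mathcal A,\mathcal G,\rho,\bar\pi)$ and $n\ge2$ base rewards $r_1,\dots,r_n$ that agree off $\mathcal G$ and satisfy $|r_i-r_j|\le R$, where $R>0$. A *task* is any bounded measurable reward that agrees with them off $\mathcal G$. All tasks are assumed to be regular.

Throughout, $d=n-1$ and $\kappa=e^{R/\tau}$. For $w\in[0,\infty)^n\setminus\{0\}$, put $\operatorname{lse}_w(v)=\tau\log\sum_iw_ie^{v_i/\tau}$. The *blend* $r_w$ is the task with terminal reward $\operatorname{lse}_w(r_1,\dots,r_n)$. We write $Q_i,V_i$ and $Q_w,V_w$ for the optimal values of $r_i$ and $r_w$, and set

$$L_w=\operatorname{lse}_w(Q_1,\dots,Q_n),\qquad \Delta_w=Q_w-L_w.$$

The operator $\mathcal V$ is monotone and commutes with adding constants. Value iteration therefore gives, for all $c>0$,

$$|Q_i-Q_j|\le R,\qquad Q_{cw}=Q_w+\tau\log c,\qquad \Delta_{cw}=\Delta_w.\tag{1}$$

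The theorem of van Niekerk et al. states that $\Delta_w=0$ when $\rho$ is deterministic. One coin toss breaks this. Let $s$ lead to goal $g_1$ or $g_2$ with equal probability and zero reward, and let task $i$ pay $R$ at $g_i$ and $0$ at the other goal. For $w=(\frac12,\frac12)$ we have $L_w=R/2$ at $s$, whereas $Q_w\ge R-\tau\log2$.

## 3. Soft Value Iteration with Complex Rewards

Let $\Sigma=\{x\in\mathbb C:|\operatorname{Im}x|<\pi\}$. Let $\mathcal H$ be the set of holomorphic functions $f$ on $\Sigma$ satisfying

$$|\operatorname{Im}f(x)|\le\tfrac12|\operatorname{Im}x|.$$

We identify such a function with its restriction to $\mathbb R$, which is real-valued. Logarithms are principal. We use repeatedly that the sector $\{z\ne0:|\arg z|\le\theta\}$ is a convex cone when $\theta<\pi/2$.

**Lemma 1.**

1. *If $\alpha,\beta\ge0$ are not both zero, then $\log(\alpha e^{-x/2}+\beta e^{x/2})\in\mathcal H$.*
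2. *If $f\in\mathcal H$, then $|f^{(m)}(x)|\le m!/(2\pi^{m-1})$ for all $x\in\mathbb R$ and $m\ge1$.*
3. *If a sequence in $\mathcal H$ converges pointwise on $\mathbb R$, then its limit is in $\mathcal H$.*

*Proof.* For the first claim, both exponentials lie in the sector with $\theta=|\operatorname{Im}x|/2$.

For the second, the Taylor coefficients $c_m$ of $f$ at $x$ are real. Hence, for $0<t<\pi$,

$$|c_m|t^m=\frac1\pi\left|\int_0^{2\pi}\operatorname{Im}f(x+te^{i\vartheta})\sin m\vartheta\,d\vartheta\right|\le\frac{t}{2\pi}\int_0^{2\pi}|\sin\vartheta\sin m\vartheta|\,d\vartheta\le\frac t2.$$

Now let $t\uparrow\pi$.

For the third, Taylor expansion and the second claim give

$$|f(x+iy)|\le|f(0)|+\frac{|x|}{2}+\sum_{m\ge1}\frac{|y|^m}{2\pi^{m-1}}.$$

The sequence is thus locally bounded on $\Sigma$. By Vitali's theorem it converges locally uniformly, and the defining inequality passes to the limit. ∎

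Value iteration preserves $\mathcal H$, so the strip does not shrink as the horizon grows.

**Theorem 1.** *Let $r_x(s,a)$ be holomorphic in $x\in\Sigma$, measurable in $s$, and uniformly bounded for $x$ in any compact set. Suppose that $r_x$ is a regular real reward for each $x\in\mathbb R$. Suppose also that a measurable $h:\mathcal S\to[0,\frac12]$ satisfies*

$$|\operatorname{Im}r_x(s,a)|\le\tau|\operatorname{Im}x|\left(h(s)-\mathbf 1_{s\notin\mathcal G}\int h\,d\rho_{(s,a)}\right).\tag{2}$$

*Then $x\mapsto Q^*_{r_x}(s,a)/\tau$ belongs to $\mathcal H$ for every $(s,a)$.*

*Proof.* Put $Q^0_x=0$ and $Q_x^{k+1}=\mathcal L_{r_x}Q_x^k$. We show by induction that $Q^k_x$ is well defined, holomorphic in $x$, measurable in $s$, uniformly bounded for $x$ in any compact set, and satisfies

$$|\operatorname{Im}Q^k_x(s,a)|\le\tau h(s)|\operatorname{Im}x|.\tag{3}$$

This is clear for $k=0$. Assume it for $k$. At a state $s$, the numbers $e^{Q_x^k(s,a)/\tau}$ lie in the sector with $\theta=h(s)|\operatorname{Im}x|<\pi/2$, and so does their $\bar\pi_s$-average. The real part of this average is at least

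$$\cos(\operatorname{Im}x/2)\min_ae^{\operatorname{Re}Q^k_x(s,a)/\tau}.$$

It follows that $\mathcal VQ_x^k$ is holomorphic in $x$, measurable in $s$, and uniformly bounded for $x$ in any compact set. Moreover, $|\operatorname{Im}[\mathcal VQ_x^k](s)|\le\tau h(s)|\operatorname{Im}x|$.

Integration against $\rho_{(s,a)}$ preserves holomorphy, by dominated convergence and the theorems of Fubini and Morera. Adding $r_x$ and using (2) gives (3) for $k+1$.

Since $h\le\frac12$, each $Q^k_x(s,a)/\tau$ lies in $\mathcal H$. Regularity and Lemma 1(3) complete the proof. ∎

**Corollary 1.** *In any domain, let $\alpha,\beta\ge0$ be measurable functions on $\mathcal G\times\mathcal A$, with $\alpha+\beta$ bounded above and away from zero. Let $r_x$ be the task with terminal reward $\tau\log(\alpha e^{-x/2}+\beta e^{x/2})$. Then $x\mapsto Q^*_{r_x}(s,a)/\tau$ belongs to $\mathcal H$.*

*Proof.* The expression inside the logarithm has real part at least $(\alpha+\beta)e^{-|\operatorname{Re}x|/2}\cos(\operatorname{Im}x/2)$. So $r_x$ is uniformly bounded for $x$ in compact subsets of $\Sigma$. Take $h\equiv\frac12$. Both sides of (2) vanish off $\mathcal G$, and on $\mathcal G$ the inequality is Lemma 1(1). ∎

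## 4. Compositionality

We first identify exactly when the log-sum-exp rule is correct. The use of Jensen's inequality is in the spirit of Adamczyk et al. (2023b).

**Lemma 2.** *We have $\Delta_w\equiv0$ for all $w$ if and only if*

$$V_i-V_j\text{ is }\rho_{(s,a)}\text{-almost surely constant, for all }i,j,\ s\notin\mathcal G,\ a\in\mathcal A.\tag{4}$$

*In particular, this holds for deterministic dynamics.*

*Proof.* Let $\mathbf V=(V_1,\dots,V_n)$. Exchanging two finite sums gives $\mathcal VL_w=\operatorname{lse}_w(\mathbf V)$. Hence $\mathcal L_{r_w}L_w-L_w$ vanishes on $\mathcal G$, and elsewhere equals

$$\int\operatorname{lse}_w(\mathbf V)\,d\rho_{(s,a)}-\operatorname{lse}_w\left(\int\mathbf V\,d\rho_{(s,a)}\right).$$

Under (4) this is zero, so $L_w$ is a bounded fixed point and equals $Q_w$ by regularity.

Conversely, suppose that $L_w=Q_w$ for some $w$ with positive entries. Then the displayed expression is zero. The function $\operatorname{lse}_w(v)-v_n$ is strictly convex in $(v_i-v_n)_{i\le d}$, so equality in Jensen's inequality forces (4). ∎

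In general we interpolate $\Delta_w$, using logarithmic coordinates for the weights. Put $\ell=\log(1+\kappa)$. For $j\in\{1,\dots,n\}$ and $x\in[0,\ell]^d$, let $w^j(x)$ be the vector whose $j$th entry is $1$ and whose other entries are, in order,

$$(e^{x_1}-1)/\kappa,\ \dots,\ (e^{x_d}-1)/\kappa.$$

These entries range over $[0,1]$. Every weight vector is therefore a positive multiple of some $w^j(x)$.

Given integers $J,m\ge1$, divide $[0,\ell]$ into $J$ equal intervals. In each, place the rescaled roots of the Chebyshev polynomial of degree $m$, and call the set of all $Jm$ nodes $X$. Let $I$ interpolate at these nodes by a polynomial of degree less than $m$ on each interval. Let $I_k$ apply $I$ in the $k$th variable, and put $\mathbf I=I_1\cdots I_d$.

> **Algorithm 1: Composition under stochastic dynamics**
>
> **Library:** the optimal $Q$-functions of the base tasks and of the blends $w^j(x)$, for $1\le j\le n$ and $x\in X^d$.
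>
> **Input:** weights $w$ and a pair $(s,a)$.
>
> 1. Choose $j$ with $w_j$ maximal, and $x$ with $w/w_j=w^j(x)$.
> 2. For each $y\in X^d$, compute $f(y)=\Delta_{w^j(y)}(s,a)$ from the library.
> 3. Return $\widehat Q_w(s,a)=L_w(s,a)+[\mathbf If](x)$.

Write $\Lambda_m=1+\frac2\pi\log m$.

**Theorem 2 (Stochastic Composition).** *Algorithm 1 uses at most $n+n(Jm)^d$ tasks. In every domain, and for all $w$, $s$ and $a$,*

$$|\widehat Q_w(s,a)-Q_w(s,a)|\le2\pi d\,\tau\,\Lambda_m^{d-1}\left(\frac{\ell}{4\pi J}\right)^m.\tag{5}$$

*If (4) holds, then $\widehat Q_w=L_w=Q_w$. If the library values are known only to within $\eta$, the error increases by at most $(1+2\Lambda_m^d)\eta$.*

*Proof.* Fix $(s,a)$ and $j$, and let $f(x)=\Delta_{w^j(x)}(s,a)$. Vary one coordinate $t$ of $x$, keeping the others fixed in $[0,\ell]$, and let $w_i=(e^t-1)/\kappa$ be the corresponding weight. For any positive vector $z$ with $z_i\le\kappa z_j$,

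$$\sum_kw_kz_k=e^{t/2}\left(\alpha e^{-t/2}+\beta e^{t/2}\right),\qquad \alpha=z_j-\frac{z_i}\kappa+\sum_{k\ne i,j}w_kz_k\ge0,\quad\beta=\frac{z_i}\kappa.$$

First take $z_k=e^{r_k/\tau}$ on $\mathcal G\times\mathcal A$. By (1) and Corollary 1, $Q_w(s,a)/\tau-t/2$ agrees on $[0,\ell]$ with a function in $\mathcal H$. Next take $z_k=e^{Q_k(s,a)/\tau}$, which (1) permits. By Lemma 1(1), the same is true of $L_w(s,a)/\tau-t/2$. Subtracting and applying Lemma 1(2) gives

$$|\partial_k^mf|\le\tau\,m!/\pi^{m-1}\quad\text{on }[0,\ell]^d,\qquad k=1,\dots,d.$$

On an interval of length $\ell/J$, the monic polynomial vanishing at the Chebyshev nodes has maximum modulus $2(\ell/4J)^m$. The Lagrange remainder formula therefore yields

$$\|f-I_kf\|_\infty\le2\pi\tau\left(\frac{\ell}{4\pi J}\right)^m.$$

Interpolation at $m$ Chebyshev roots has operator norm at most $\Lambda_m$ in the supremum norm (Rivlin, 1974). Inequality (5) now follows from (1) and the identity

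$$f-\mathbf If=\sum_{k=1}^dI_1\cdots I_{k-1}(f-I_kf).$$

Under (4), Lemma 2 gives $f\equiv0$. Finally, library errors of size $\eta$ change $L_w$ by at most $\eta$ and each sampled value of $f$ by at most $2\eta$. ∎

To show that this library has the best possible size, we compare it with a much larger class of methods.

**Definition 3.** A *scheme of size $N\ge1$* is a deterministic procedure that is given everything about a domain except $\rho$. It chooses up to $N$ tasks one after another, and after each choice receives the exact optimal $Q$-function on all of $\mathcal S\times\mathcal A$. It then outputs an estimate $\widehat Q_w$ for every blend. For fixed $n$, $R$ and $\tau$, define

$$\mathcal E_N=\inf_{\text{schemes}}\ \sup_{\text{domains}}\ \sup_{w,s,a}|\widehat Q_w(s,a)-Q_w(s,a)|,\qquad N(\varepsilon)=\min\{N\ge1:\mathcal E_N\le\varepsilon\}.$$

The chosen tasks need not be blends, and the estimate at one state may use library values at all other states.

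Our hard domain $\mathcal D$ has actions $1,\dots,n$ and three layers of states: the standard Borel space of probability measures on $\mathbb R^d$, then $\mathbb R^d$ itself, then goals $g_1,\dots,g_n$. From a measure $p$, every action leads to a point $y\sim p$. From $y$, action $i$ leads to $g_i$. The reference policy is $\bar\pi_y(i)\propto e^{-y_i}$, with $y_n=0$, and is uniform at all other states. Base task $i$ pays $R$ at $g_i$ and zero elsewhere.

For any task, let $v_i$ be the optimal value of $g_i$, and call $x=((v_i-v_n)/\tau)_{i\le d}$ the *position* of the task. With $\Psi(x)=\log(1+\sum_{i\le d}e^{x_i})$, backward induction gives

$$Q^*(p,a)=v_n+\tau\int\big[\Psi(x-y)-\Psi(-y)\big]\,p(dy).\tag{6}$$

Define $D=(-1)^{d-1}(\partial_1+\dots+\partial_d)\,\partial_1\cdots\partial_d$. Since

$$\partial_1\cdots\partial_d\Psi=\frac{(-1)^{d-1}(d-1)!\,e^{\sum_ix_i}}{(1+\sum_ie^{x_i})^{d}},$$

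we obtain

$$D\Psi=\varphi,\qquad\varphi(x)=\frac{d!\,e^{\sum_ix_i}}{(1+\sum_ie^{x_i})^{d+1}}.$$

The function $\varphi$ is the density of $(\log(E_k/E_0))_{1\le k\le d}$ for independent standard exponential variables $E_0,\dots,E_d$. With the convention $\hat f(\xi)=\int e^{-i\xi\cdot x}f(x)\,dx$, it follows that

$$\hat\varphi(\xi)=\Gamma\Big(1+i\sum_k\xi_k\Big)\prod_k\Gamma(1-i\xi_k)\ne0.\tag{7}$$

**Lemma 3.** *Run a scheme on $\mathcal D$, let $x^1,\dots,x^N$ be the positions of the tasks it chooses, and put $x^0=0$. Let $u$ be a real Schwartz function such that $F=\varphi*u$ vanishes at $x^0,\dots,x^N$ but not identically. Then there is a second domain on which the scheme gives the same output, and such that at one state the optimal values of any task with position $x$ differ between the two domains by $2\tau|F(x)|/\|Du\|_1$.*

*Proof.* Let $\mu=Du$. Integration by parts gives $\int\mu=0$ and $\Psi*\mu=\varphi*u=F$. In particular $\mu\ne0$. Let $p^\pm$ be the probability measures with densities $2\max(\pm\mu,0)/\|\mu\|_1$.

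Change $\mathcal D$ so that the state $p^+$ leads to $y\sim p^-$. No state leads to $p^+$, so only the values at $p^+$ change. By (6), they change in absolute value by

$$\frac{2\tau\,|F(x)-F(0)|}{\|\mu\|_1}=\frac{2\tau|F(x)|}{\|\mu\|_1}.$$

This is zero for each chosen task. By induction on its choices, the scheme makes the same choices and receives the same answers in both domains. ∎

**Theorem 3 (Lower Bound).** *There are $c,C>0$, depending only on $n$, such that for all $R,\tau>0$ and $N\ge1$,*

$$\mathcal E_N\ge c\,R\,N^{-1/d}\exp\left(-C\tau N^{1/d}/R\right).$$

*Proof.* Constants below depend only on $n$ and may change from line to line. Put $\lambda=R/(d\tau)$.

We first check that every $x\in[0,\lambda]^d$ is the position of a blend in $\mathcal D$. Let $z=(e^{x_1},\dots,e^{x_d},1)$, and define $w$ by

$$1+(\kappa-1)w_i=(d+\kappa)\,z_i\Big/\sum_kz_k.$$

Summing over $i$ gives $\sum_iw_i=1$. Also $w_i\ge0$, because $z_i\ge1$ and $\sum_kz_k\le1+d\kappa^{1/d}\le d+\kappa$. The blend pays $\tau\log(1+(\kappa-1)w_i)$ at $g_i$, so its position is $x$.

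Now fix a scheme, with $x^0,\dots,x^N$ as in Lemma 3, and let $k=\lceil N^{1/d}\rceil$. Consider the real trigonometric polynomials of period $\lambda$ and degree at most $k$ in each variable. They form a space of dimension $(2k+1)^d>N+1$, so some nonzero $P$ in this space vanishes at all the $x^j$. Scale it so that

$$P(x^*)=\|P\|_\infty=1\quad\text{for some }x^*\in[0,\lambda]^d.$$

Fix a real Schwartz function $\chi$ with $\chi(0)=1$ and $\hat\chi$ supported in $[-1,1]^d$. Put $\omega=2\pi k/\lambda$ and

$$F(x)=P(x)\,\chi(\omega(x-x^*)).$$

Then $F(x^*)=1$, $F$ vanishes at every $x^j$, and $\hat F$ is smooth and supported in $[-2\omega,2\omega]^d$. By (7), $\hat u=\hat F/\hat\varphi$ defines a real Schwartz function with $\varphi*u=F$.

It remains to bound $\|Du\|_1$. Put

$$H(y)=F(x^*+y/\omega),\qquad\nu(y)=\omega^{-d}(Du)(x^*+y/\omega),$$

so that $\|\nu\|_1=\|Du\|_1$. The Fourier symbol $\sigma$ of $D$ is a homogeneous polynomial of degree $d+1$. Therefore

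$$\hat\nu(\zeta)=\omega\,\sigma(\zeta)\,\hat H(\zeta)\big/\hat\varphi(\omega\zeta),$$

and this function is supported in $[-2,2]^d$.

Since $|H|\le|\chi|$, the derivatives of $\hat H$ of order at most $d+1$ are bounded by $C$. By Stirling's formula, the entire function $1/\Gamma(1+iz)$ is $O(e^{2|z|})$ on $|\operatorname{Im}z|\le1$. Cauchy's estimates and (7) then bound the derivatives of $1/\hat\varphi$ of order at most $d+1$ by $Ce^{C|\xi|}$ on $\mathbb R^d$.

All derivatives of $\hat\nu$ of order at most $d+1$ are thus bounded by $C\omega e^{C\omega}$. Fourier inversion gives

$$|\nu(y)|\le C\omega e^{C\omega}(1+|y|)^{-d-1},$$

and so $\|Du\|_1\le C\omega e^{C\omega}$.

By Lemma 3, in one of two domains the scheme errs by at least $\tau/\|Du\|_1$ on the blend with position $x^*$. The theorem follows because $\omega\le4\pi d\,\tau N^{1/d}/R$. ∎

The two theorems match.

**Corollary 2 (Optimal Library Size).** *There are $c_n,C_n>0$ such that, for all $0<\tau\le R$ and $0<\varepsilon\le R$,*

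$$c_nM^{n-1}\le N(\varepsilon)\le C_nM^{n-1},\qquad M=\frac R\tau\log\left(1+\frac\tau\varepsilon\right).$$

*The upper bound is attained by Algorithm 1.*

*Proof.* Suppose that $\mathcal E_N\le\varepsilon$, and put $y=\tau N^{1/d}/R$. Theorem 3 gives $\tau/\varepsilon\le ye^{Cy}/c$. Hence

$$1+\tau/\varepsilon\le(1+y/c)e^{Cy}\le e^{(C+1/c)y},$$

which is the lower bound.

For the upper bound, it suffices to make (5) at most $\varepsilon$ with $Jm=O_n(M)$. Note that $\ell\le2R/\tau$.

If $\varepsilon\ge\tau$, take $m=1$ and $J=\lceil dR/\varepsilon\rceil$. Then (5) is at most $dR/J\le\varepsilon$, while $M\ge(R/\varepsilon)\log2$.

If $\varepsilon<\tau$, take $J=\lceil\ell\rceil\le3R/\tau$. Then (5) is at most $2\pi d\tau\Lambda_m^{d-1}(4\pi)^{-m}=O_n(\tau e^{-m})$. This is at most $\varepsilon$ for some $m=O_n(\log(1+\tau/\varepsilon))$. ∎

The temperature separates two regimes. For $\varepsilon\ge\tau$, the library has size of order $(R/\varepsilon)^{n-1}$. Once $\varepsilon$ falls below $\tau$, its growth becomes polylogarithmic. Since $\mathcal E_N>0$ for every $N$, no library of fixed finite size gives exact composition in all stochastic domains.

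## 5. Applications

### 5.1 –OR– Composition of Two Tasks

For two base tasks we can identify the optimal exponential rate. We use Blaschke products, as is usual in the optimal recovery of analytic functions (Fisher and Micchelli, 1980). For $t>0$, let

$$\beta_N(t)=\inf_{x^1,\dots,x^N\in\mathbb R}\ \max_{|x|\le t}\ \prod_{j=1}^N\left|\tanh\frac{x-x^j}4\right|.$$

Moving a node into $[-t,t]$ by projection does not increase the product. By continuity, the infimum is therefore unchanged if the nodes are required to be distinct points of $[-t,t]$.

The map $x\mapsto\tanh(x/4)$ takes $\Sigma$ conformally onto the unit disc. It identifies $\beta_N(t)$ with the least deviation from zero, on an interval, of a Blaschke product with $N$ real zeros. The classical solution of this problem, which goes back to Zolotarev (see Osipenko, 1990; Ng and Tsang, 2015), gives

$$\lim_{N\to\infty}\beta_N(t)^{1/N}=q(t):=\exp\left(-\frac{\pi\,K(\operatorname{sech}(t/2))}{2\,K(\tanh(t/2))}\right),\tag{8}$$

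where $K(k)=\int_0^{\pi/2}(1-k^2\sin^2\vartheta)^{-1/2}\,d\vartheta$.

**Theorem 4.** *For $n=2$ and all $R,\tau>0$, we have $\lim_{N\to\infty}\mathcal E_N^{1/N}=q(R/\tau)$.*

*Proof.* Put $t=R/\tau$ and

$$w(x)=(\kappa e^{x/2}-e^{-x/2},\ \kappa e^{-x/2}-e^{x/2}).$$

As $x$ runs over $[-t,t]$, this gives every weight vector up to scale. With $z_i=e^{r_i/\tau}$,

$$w_1(x)z_1+w_2(x)z_2=(\kappa z_2-z_1)e^{-x/2}+(\kappa z_1-z_2)e^{x/2}.\tag{9}$$

Both coefficients are non-negative, and their sum is $(\kappa-1)(z_1+z_2)$. By Corollary 1, $Q_{w(x)}(s,a)/\tau$ extends to a function in $\mathcal H$.

For the upper bound, let the library consist of the blends $w(x^j)$ at distinct nodes in $[-t,t]$. Take two kernels consistent with the answers, and let $g$ be the difference of the corresponding functions in $\mathcal H$. Then $|\operatorname{Im}g|<\pi$, so $\tanh(g/4)$ maps $\Sigma$ into the unit disc and vanishes at the nodes. The Schwarz lemma gives

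$$|\tanh(g(x)/4)|\le\prod_j|\tanh((x-x^j)/4)|.$$

Let the scheme return the midpoint of the range of values consistent with its answers. Optimising over the nodes gives $\mathcal E_N\le2\tau\operatorname{artanh}\beta_N(t)$, and hence $\limsup\mathcal E_N^{1/N}\le q(t)$.

For the lower bound, (9) shows that $w(x)$ has position $x$ in $\mathcal D$. Fix $\theta\in(0,1)$ and a scheme, with $x^0,\dots,x^N$ as in Lemma 3. Put

$$F(x)=e^{-x^2}\prod_{j=0}^N\tanh\frac{\theta(x-x^j)}4.$$

Then $\max_{|x|\le t}|F(x)|\ge e^{-t^2}\beta_{N+1}(\theta t)$.

The product is holomorphic near the strip $|\operatorname{Im}x|\le\pi/\theta$ and bounded by $1$ on it. Shifting the contour in the Fourier integral gives $|\hat F^{(k)}(\xi)|\le C_{\theta,k}e^{-\pi|\xi|/\theta}$ for every $k\ge0$, with constants independent of $N$ and the nodes.

By (7), $1/\hat\varphi(\xi)=\sinh(\pi\xi)/(\pi\xi)$, whose derivatives are $O(e^{\pi|\xi|})$. So $\hat u=\hat F/\hat\varphi$ defines a real Schwartz function with $\|Du\|_1\le C_\theta$. Lemma 3 yields

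$$\mathcal E_N\ge\tau e^{-t^2}\beta_{N+1}(\theta t)/C_\theta.$$

Take $N$th roots, apply (8), and let $\theta\uparrow1$. ∎

For example, $q(1)\approx0.12$. When $R=\tau$, the optimal error therefore falls at an asymptotic rate of about a factor of eight per library task.

### 5.2 Linear Task Combinations and –AND– Composition

Haarnoja et al. (2018) and Hunt et al. (2019) model the intersection of tasks by convex combinations of rewards. Accordingly, we now allow $r_1,\dots,r_n$ to differ at every state. Put

$$r^\theta=r_n+\sum_{i\le d}\theta_i(r_i-r_n),$$

and assume that $r^\theta$ is regular for all $\theta\in\mathbb R^d$. Assume also that, for some $B>0$, a measurable $b:\mathcal S\to[0,B]$ satisfies

$$|r_i(s,a)-r_n(s,a)|+\mathbf 1_{s\notin\mathcal G}\int b\,d\rho_{(s,a)}\le b(s)\quad\text{for all }i,s,a.$$

Every discounted MDP meets both assumptions with $B=\max_i\|r_i-r_n\|_\infty/(1-\gamma)$: take $b=0$ at the extra goal and $b=B$ elsewhere.

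**Theorem 5.** *Interpolate $\theta\mapsto Q^*_{r^\theta}(s,a)$ by $\mathbf I$, rescaled to $[0,1]^d$. This uses $(Jm)^d$ tasks, and its error on every convex combination of the rewards is at most*

$$\pi d\,\tau\,\Lambda_m^{d-1}\left(\frac B{2\pi\tau J}\right)^m.$$

*For $\tau,\varepsilon\le B$, accuracy $\varepsilon$ therefore takes $O_n\big([(B/\tau)\log(1+\tau/\varepsilon)]^{n-1}\big)$ tasks. This order is optimal among schemes that choose their tasks from the family $r^\theta$.*

*Proof.* Put $x_i=2B\theta_i/\tau$. As a function of $x_i$, with the other coordinates real, the reward satisfies (2) with $h=b/(2B)$. Theorem 1 and Lemma 1(2) bound the $m$th derivative of the optimal value in $x_i$ by $\tau m!/(2\pi^{m-1})$. The interpolation argument of Theorem 2, with $\ell=2B/\tau$, gives the error bound. The choices of $J$ and $m$ in Corollary 2, with $B$ in place of $R$, give the library size.

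For optimality, use $\mathcal D$ with $R=B$ and $b\equiv B$. For weights summing to one, the combination $\sum_iw_ir_i$ has position $x_i=B(w_i-w_n)/\tau$. Every $x\in[0,B/(d\tau)]^d$ arises from the non-negative weights

$$w_n=\frac1n\Big(1-\frac\tau B\sum_ix_i\Big),\qquad w_i=w_n+\frac{\tau x_i}B.$$

This replaces the first step in the proof of Theorem 3. The rest of that proof, and the lower bound in Corollary 2, are unchanged. ∎

### 5.3 Composed Policies

Accurate values give a policy whose loss is of second order.

**Corollary 3.** *Suppose that $\widehat Q_w$ is measurable and $\|\widehat Q_w-Q_w\|_\infty\le\varepsilon$. Let $\hat\pi_s(a)\propto\bar\pi_s(a)e^{\widehat Q_w(s,a)/\tau}$. If the expected episode length $T(s)$ under $\hat\pi$ is finite, then on the blend $r_w$,*

$$V_w(s)-V_{\hat\pi}(s)\le\frac{\varepsilon^2\,T(s)}{2\tau}.$$

*Proof.* Let $\pi_s(a)=\bar\pi_s(a)e^{(Q_w(s,a)-V_w(s))/\tau}$. Then

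$$V_w(s)=\mathbb E_{a\sim\hat\pi_s}[Q_w(s,a)]-\tau\mathrm{KL}[\hat\pi_s\|\bar\pi_s]+\tau\mathrm{KL}[\hat\pi_s\|\pi_s].$$

With $Y=(Q_w-\widehat Q_w)(s,\cdot)/\tau$, Hoeffding's lemma gives

$$\mathrm{KL}[\hat\pi_s\|\pi_s]=\log\mathbb E_{\hat\pi_s}[e^Y]-\mathbb E_{\hat\pi_s}[Y]\le\frac{\varepsilon^2}{2\tau^2}.$$

Substitute the Bellman equation for $Q_w$ into the first identity and iterate along the episode. The remainder tends to zero, because $V_w$ is bounded and the episode ends almost surely. ∎

## 6. Conclusion

Value function composition extends to arbitrary stochastic dynamics. The log-sum-exp rule is exact precisely under condition (4). Otherwise its error can be interpolated from a library whose size is polylogarithmic in $1/\varepsilon$ and optimal up to constants depending on $n$.

The lower bounds are worst-case statements over domains of unrestricted size, so particular domains may need fewer tasks. We have not determined how the constants depend on $n$, the sharp order of the library when $\tau$ is much larger than $R$, or the analogue of Theorem 4 for $n\ge3$.
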